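\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{On Random Tilts, the $\mathcal{VU}$--Decomposition and the
Determinant of a Missing Hessian}
\author{Claude}
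\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tilt a lower semicontinuous function by a random linear functional and observe
the minimiser. We show that the conditional law of the tilt is its original
density weighted by the determinant of an affine family of positive definite
matrices of order $\dim\cU$, and that every such weight occurs. On a fast track
the matrices are the $\cU$-Hessians, but the formula needs neither a fast track
nor a Hessian. The proof shows that, at points of differentiability, the
densities of mixed Monge--Amp\`ere measures are mixed discriminants, singular
parts included.
\end{abstract}

\section{Introduction}

A nonsmooth function can often be treated by smooth methods once the directions
in which it has a kink have been separated from the others. The $\cV\cU$
decomposition \cite{LOS} makes this separation, and the Hessian of the
$\cU$-Lagrangian, or $\cU$-Hessian, then serves as a second derivative. It is
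available at nondegenerate minimisers of partly smooth functions
\cite{Lewis,Liu}, and so for generic tilts of semialgebraic functions
\cite{DIL}. Eberhard, Luo and Liu \cite{ELL} asked how much of this structure
follows from tilt stability \cite{PR}. They use limiting subhessians to define a
subspace $\cU^2\subseteq\cU$, obtain $C^{1,1}$ behaviour along it, and speak of
a ``fast track'' when $\cU^2=\cU$. However, a convex function can have tilt
stable minima with $\cU^2=\{0\}\neq\cU$ for a set of tilts of positive measure
(Example \ref{ex:cantor}). We ask whether anything remains of the $\cU$-Hessian
when there is no fast track.

One feature of the $\cU$-Hessian can be described without derivatives. Let
$f:\R^n\to\R_\infty:=\R\cup\{+\infty\}$ be proper and lower semicontinuous, and
suppose that $\Omega:=\inte\dom f^*$ is not empty. (To study local minimisers,
add the indicator function of a ball; then $\Omega=\R^n$.) For almost every
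$z\in\Omega$ the function $f-\ip{z}{\cdot}$ has a unique minimiser $m(z)$. Put
\begin{gather*}
F(x):=\{z\mid x\text{ minimises }f-\ip{z}{\cdot}\},\\
\cV(x):=\operatorname{span}(F(x)-F(x)),\qquad \cU(x):=\cV(x)^\perp .
\end{gather*}
For convex $f$ we have $F(x)=\partial f(x)$, and these are the usual subspaces.
Suppose that the tilt $Z$ is random and we are told that $m(Z)=x$. How is $Z$
distributed over $F(x)$? On a fast track its density is weighted by the
determinant of the $\cU$-Hessian (Proposition \ref{prop:fast}). But the question
makes sense for every $f$, and the answer always has this form.

Denote the real symmetric matrices of order $k$ by $\cS(k)$ and Hausdorff
measure by $\cH^d$. A determinant of order $0$ equals $1$.

\begin{theorem}\label{thm:1}
Let $f:\R^n\to\R_\infty$ be proper and lower semicontinuous, and let $Z$ be a
random vector in $\Omega$ with a Borel density $\varphi$. For almost every $x$
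with respect to the law of $m(Z)$ the following holds, with $k:=\dim\cU(x)$.
There is an affine map $H_x:F(x)\to\cS(k)$, positive definite on the relative
interior $\ri F(x)$, such that the conditional law of $Z$ given $m(Z)=x$ is
proportional to
\begin{equation}\label{eq:law}
\varphi(z)\,\det H_x(z)\;\cH^{n-k}|_{F(x)}(dz).
\end{equation}
Conversely, let $T\subseteq\R^{n-k}$ be closed and convex with nonempty
interior, and let $H:T\to\cS(k)$ be affine and positive definite on $\inte T$.
Then there is a convex $f$ for which every $F(m(z))$ is an affine copy of $T$
carrying the weight $\det H$.
\end{theorem}

The function in the converse is a quadratic plus a sublinear function of a
quadratic submersion, a standard model of partial smoothness. So arbitrary
functions produce exactly the same weights as these models do.

Theorem \ref{thm:1} comes from a statement about the Monge--Amp\`ere measure
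$\MA(w)(A):=|\partial w(A)|$, where $|\cdot|$ is Lebesgue measure. Given convex
$w_1,\dots,w_r:\R^k\to\R$ and $t\in[0,\infty)^r$, put $w_t:=\sum_it_iw_i$ and
$w:=\sum_iw_i$. It is well known that $\MA(w_t)$ is a homogeneous polynomial of
degree $k$ in $t$. Its coefficients are nonnegative measures which, up to
multinomial factors, are the mixed Monge--Amp\`ere measures \cite{PaRu}. They
add up to $\MA(w)$, so we may write
\begin{equation}\label{eq:P}
\MA(w_t)(du)=P_u(t)\,\MA(w)(du),
\end{equation}
where the polynomial $P_u$ has nonnegative coefficients with sum $1$.

\begin{theorem}\label{thm:2}
Let $w_1,\dots,w_r:\R^k\to\R$ be convex. For $\MA(w)$-almost every $u$ at which
$w$ is differentiable there are positive semidefinite
$H_1,\dots,H_r\in\cS(k)$, with sum $I$, such that
\[
P_u(t)=\det(t_1H_1+\dots+t_rH_r)\qquad\text{for all }t.
\]
\end{theorem}

The closest result to Theorem \ref{thm:1} that we know of is due to Caravenna
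and Daneri \cite{CD}. They proved that the conditional measures of Lebesgue
measure on the faces of a finite convex function, here $f^*$, are equivalent to
Hausdorff measure. They also point out the difficulty: no Lipschitz regularity
is known for the directions of the faces. Where a Lipschitz change of variables
exists, conditional densities can be computed as Jacobians. This has been done
for transport rays \cite{Klartag}, for leaves of maximal dimension of Lipschitz
maps \cite{Ciosmak}, and for structured convex programs in statistics
\cite{Tian}. Theorem \ref{thm:1} determines the possible densities when no such
change of variables is given.

Theorem \ref{thm:2} is classical on the absolutely continuous part of $\MA(w)$,
where the $H_i$ are normalised Alexandrov Hessians. When $r=2$ and
$w_2=\frac12\|\cdot\|^2$, the singular part is covered by the theory of
generalised principal curvatures \cite{Zahle,CH}. For general singular mixed
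measures one has inequalities of Minkowski type \cite{Dinew} and information on
the sets that carry them \cite{vHW}, but we have found no description of the
densities.

The substance of both theorems is the determinantal form. That the weight in
\eqref{eq:law} is a polynomial follows quickly from \eqref{eq:P}. Inequalities
for mixed volumes cannot supply the rest: at an atom of $\MA(w)$ the
coefficients of $P_u$ \emph{are} normalised mixed volumes, and there the
conclusion of Theorem \ref{thm:2} can fail (Example \ref{ex:frustum}).

We combine a blow-up with a rigidity theorem, a pattern familiar from work on
Alberti's rank one theorem \cite{Alberti}. Section \ref{sec:MA} proves the
rigidity. Section \ref{sec:L} uses Lagrangians to relate \eqref{eq:law} to
\eqref{eq:P}, and Section \ref{sec:main} proves the two theorems. The affine
maps used in the blow-up are constructed in Appendix A.

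\section{Preliminaries}

Balls $B_R$ are closed and centred at the origin, $\co f:=f^{**}$, and
$\pi_\#\mu$ is the image of a measure $\mu$ under a map $\pi$. Standard facts of
convex analysis are taken from \cite{Rock}. For a function $w$ put
\[
D_w(u,p):=w(u)+w^*(p)-\ip{u}{p}\geq0,\qquad
\partial_\delta w(u):=\{p\mid D_w(u,p)\leq\delta\}.
\]
If $w$ is finite and convex, then $\partial_\delta w(u)$ is compact and convex,
and
\begin{equation}\label{eq:support}
\max_{p\in\partial_\delta w(u)}\ip{p}{e}
=\inf_{\tau>0}\frac{w(u+\tau e)-w(u)+\delta}{\tau}.
\end{equation}
Contracting towards a point of $\partial w(u)$ shows that
\begin{equation}\label{eq:doubling}
|\partial_{\lambda\delta}w(u)|\leq\lambda^k|\partial_\delta w(u)|
\qquad(\lambda\geq1,\ u\in\R^k).
\end{equation}
In particular, if $\dom w^*$ has interior points, then so has
$\partial_\delta w(u)$ for every $\delta>0$.

By a Hessian we mean the matrix in a second order Taylor expansion. We use three
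facts about the Hessians of a closed convex function $w$. They exist almost
everywhere in $\inte\dom w$ (Alexandrov's theorem). There $\det\nabla^2w$ is the
density of the absolutely continuous part of $\MA(w)$ \cite{McCann}. If
$\nabla^2w(u)$ is positive definite, then $w^*$ has the Hessian
$\nabla^2w(u)^{-1}$ at $\nabla w(u)$ \cite{Gorni}.

\subsection{The $\cV\cU$ decomposition at a tilted minimiser}

For $z\in\Omega$ the function $f-\ip{z}{\cdot}$ is coercive, so it has
minimisers, and they lie in $\partial f^*(z)$. We regard $m=\nabla f^*$ as a
Borel map on the set $\Omega_1$ where $f^*$ is differentiable, which has full
measure in $\Omega$. For $x\in m(\Omega_1)$ we have $f(x)=\co f(x)$ and
$F(x)=\partial(\co f)(x)$, and $f^*$ is affine on $F(x)$.

\begin{lemma}\label{lem:ri}
If $x\in m(\Omega_1)$, then $\ri F(x)\subseteq\Omega_1$ and $m=x$ on $\ri F(x)$.
Almost every $z\in\Omega$ belongs to $\ri F(m(z))$.
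\end{lemma}

\begin{proof}
Let $x=m(z)$, $z'\in\ri F(x)$ and $x'\in\partial f^*(z')$. The function
$f^*-\ip{x'}{\cdot}$ is affine on $F(x)$ and has a global minimum at $z'$, so it
is constant on $F(x)$. Hence $x'\in\partial f^*(z)=\{x\}$, which proves the
first assertion. The second follows from \cite[Theorem 3.3]{DL}, which is based
on work of Larman \cite{Larman} and states that the union of the relative
boundaries of the subdifferentials of a convex function is Lebesgue null.
\end{proof}

The $\cU$-Hessian at $x$ for $z\in\ri F(x)$ is the Hessian at $0$, if it exists,
of
\begin{equation}\label{eq:ULag}
\cU(x)\ni h\mapsto\inf_{v\in\cV(x)}\{\co f(x+h+v)-\ip{z}{v}\}.
\end{equation}

\begin{definition}[\cite{ELL}]
A matrix $Q\in\cS(n)$ is a subhessian of $f$ at $(x,z)$ if
$f(x+h)\geq f(x)+\ip{z}{h}+\frac12\ip{Qh}{h}+o(\|h\|^2)$. Let
$\underline\partial^2f(x,z)$ be the set of limits of subhessians at points
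$(x_j,z_j)\to(x,z)$ with $f(x_j)\to f(x)$, and put
\[
\cU^2(x,z):=\bigl\{h\mid
\sup\{\ip{Qh}{h}\mid Q\in\underline\partial^2f(x,z)\}<\infty\bigr\}.
\]
We say that there is a fast track at $(x,z)$ if $\cU^2(x,z)=\cU(x)$.
\end{definition}

For nonconvex $f$ our $\cU(x)$ is the $\cU$-space of $\co f$, which may be
larger than the one defined by the limiting subdifferential.

\begin{lemma}\label{lem:U2}
If $f^*$ has a Hessian $A$ at $z$ and $x=m(z)$, then
$\cU^2(x,z)\subseteq\operatorname{range}A\subseteq\cU(x)$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$. Insert $y=(A+\varepsilon I)^{-1}h$ in
$f(x+h)\geq\ip{x+h}{z+y}-f^*(z+y)$ and expand $f^*$. This shows that
$(A+\varepsilon I)^{-1}$ is a subhessian, and $\varepsilon\downarrow0$ gives the
first inclusion. The second holds because $A$ is positive semidefinite and $f^*$
is affine on $F(x)$.
\end{proof}

\section{Monge--Amp\`ere Measures of Pencils}\label{sec:MA}

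In this section convex functions are finite on $\R^k$, $k\geq1$. Let $\gamma_w$
be the image of Lebesgue measure on $\inte\dom w^*$ under
$p\mapsto(\nabla w^*(p),p)$. This is a Radon measure on the graph of
$\partial w$ with first marginal $\MA(w)$. It vanishes exactly when $\dom w^*$
has empty interior. A \emph{test function} is a continuous function $\psi(u,p)$
that vanishes for $u$ outside a bounded set.

\begin{lemma}\label{lem:cont}
\begin{enumerate}
\item If convex functions $w^j$ converge locally uniformly to $w$, then
$\int\psi\,d\gamma_{w^j}\to\int\psi\,d\gamma_w$ for every test function $\psi$.
\item Let $a,b$ be convex and
$\cK:=\{(s,t)\in\R^2\mid sa+tb\text{ is convex}\}$. If $\chi\in C_c(\R^k)$ and
$\phi$ is a polynomial, then $\int\chi(u)\phi(p)\,d\gamma_{sa+tb}$ is a
polynomial function of $(s,t)\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The integrands $\psi(\nabla(w^j)^*(p),p)$, taken to be zero where the
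gradient does not exist, are uniformly bounded and vanish outside a fixed ball.
Discard the null set of those $p$ at which one of the conjugates is finite but
not differentiable. If $p\in\dom w^*$, then $w-\ip{p}{\cdot}$ has a unique
minimiser, so $w^j-\ip{p}{\cdot}$ has minimisers for large $j$ and they converge
to it. If $p\notin\dom w^*$, then any such minimisers leave every bounded set.
Now use dominated convergence.

(2) For smooth convex $w$ the area formula gives
\[
\int\psi\,d\gamma_w=\int\psi(u,\nabla w(u))\det\nabla^2w(u)\,du .
\]
So mollifying $a$ and $b$ gives polynomials on $\cK$ of degree at most
$k+\deg\phi$. By (1) they converge pointwise on $\cK$. As $\cK$ has interior
points, their coefficients converge.
\end{proof}

For a convex $a$ with $\gamma_a\neq0$, let $\cW(a)$ be the space of locally
Lipschitz functions $\phi$ such that
\[
\nabla\phi=M(\phi)\nabla a+\beta(\phi)\quad\text{almost everywhere}
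\]
for some constant matrix $M(\phi)$ and constant vector $\beta(\phi)$. The
symmetric matrices in our theorems come from the next lemma.

\begin{lemma}\label{lem:W}
The maps $M$ and $\beta$ are well defined and linear, and $\cW(a)$ is finite
dimensional. There is a positive definite $G$ such that
$\widehat M(\phi):=G^{-1/2}M(\phi)G^{1/2}$ is symmetric for all
$\phi\in\cW(a)$. If $\phi\in\cW(a)$ is convex, then $\widehat M(\phi)$ is
positive semidefinite and
\begin{equation}\label{eq:detM}
\MA(\phi)=\det M(\phi)\,\MA(a).
\end{equation}
If moreover $\gamma_\phi\neq0$, then $\cW(\phi)=\cW(a)$.
\end{lemma}

\begin{proof}
Take an open ball $O$ with $\MA(a)(O)>0$. No derivative $\partial_ea$ with
$e\neq0$ is constant on $O$, since otherwise $\partial a(O)$ would lie in a
hyperplane. So $M(\phi)$ and $\beta(\phi)$ are unique, and they determine $\phi$
up to a constant.

Take $\chi\in C_c^\infty(\R^k)$, nonnegative and positive on $O$, and put
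$G:=\int\chi\,dD^2a$, where $D^2a$ is the distributional Hessian, a positive
semidefinite matrix of measures. If $\ip{Ge}{e}=0$, then $(D^2a)e=0$ on $O$, so
$e=0$. The matrix $M(\phi)G=\int\phi\,\nabla^2\chi\,du$ is symmetric, and it is
positive semidefinite when $\phi$ is convex. The same then holds for
$\widehat M(\phi)=G^{-1/2}M(\phi)G\,G^{-1/2}$.

A subdifferential is the convex hull of the limits of gradients taken outside
any given null set. Hence $\partial\phi=M(\phi)\partial a+\beta(\phi)$ for
convex $\phi$, which gives \eqref{eq:detM}. If $\gamma_\phi\neq0$, it follows
that $M(\phi)$ is invertible.
\end{proof}

\subsection{Rigidity of uniformly coupled pairs}

\begin{definition}
Convex functions $a,b$ with $\gamma_{a+b}\neq0$ are \emph{uniformly coupled} if
there are a Borel measure $\Pi$ on
$\{(u,p,q)\mid p\in\partial a(u),\ q\in\partial b(u)\}$ and a function
$P:(0,\infty)^2\to(0,\infty)$ such that
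\begin{equation}\label{eq:coupled}
\gamma_{sa+tb}=P(s,t)\,(\pi_{s,t})_\#\Pi,\qquad
\pi_{s,t}(u,p,q):=(u,sp+tq),
\end{equation}
for all $s,t>0$.
\end{definition}

For the support functions of two convex bodies $K$ and $L$, this asks for random
vectors $p,q$ such that $sp+tq$ is uniformly distributed on $sK+tL$ for all
$s,t>0$. In general, the part of $\Pi$ lying over a bounded set of points $u$ is
finite and has bounded support.

\begin{lemma}\label{lem:continue}
If $a,b$ are uniformly coupled, then $P$ is a polynomial, it is positive on
$\inte\cK$, and \eqref{eq:coupled} holds on all of $\cK$. Moreover
$sp+tq\in\partial(sa+tb)(u)$ for $(s,t)\in\cK$ and
$(u,p,q)\in\operatorname{supp}\Pi$.
\end{lemma}

\begin{proof}
Testing \eqref{eq:coupled} with a function $\chi(u)$ such that
$\int\chi\,d\Pi\neq0$ shows, by Lemma \ref{lem:cont}, that $P$ is a polynomial.
Testing with $\chi(u)\phi(p)$ then gives an identity between polynomials, which
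extends to $\cK$. By the Stone--Weierstrass theorem these tests determine the
measures.

If $(s,t)\in\inte\cK$, then $sa+tb-\varepsilon(a+b)$ is convex for some
$\varepsilon>0$. So $\dom(sa+tb)^*$ has interior points, and $P(s,t)>0$. The
last assertion follows for these $(s,t)$ because the graph of a subdifferential
is closed, and for the rest of $\cK$ by taking limits.
\end{proof}

The next lemma says that the pencil remains convex until its Monge--Amp\`ere
measure vanishes.

\begin{lemma}\label{lem:extend}
If $a,b$ are uniformly coupled and $\gamma_a\neq0$, then $a-\varepsilon b$ is
convex for some $\varepsilon>0$.
\end{lemma}

\begin{proof}
Put $w:=a+b$ and $\theta:=P(1,0)/P(1,1)$, which is positive by Lemma
\ref{lem:continue}. Fix $x\in\R^k$ and $\delta>0$, and let
$K:=\partial_\delta a(x)$ and $K':=\partial_\delta w(x)$. On the support of
$\Pi$ we have $D_w(x,p+q)=D_a(x,p)+D_b(x,q)$, so $p+q\in K'$ implies $p\in K$.
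Hence
\[
|K|=P(1,0)\,\Pi\{p\in K\}\geq P(1,0)\,\Pi\{p+q\in K'\}=\theta|K'|.
\]
Also $K+q_0\subseteq K'$ for any $q_0\in\partial b(x)$. Fix a unit vector $e$,
and let $A>0$ be the largest $(k-1)$-volume of a section of $K'$ orthogonal to
$e$. The widths in the direction $e$ satisfy $|K|\leq A\operatorname{width}K$
and $|K'|\geq A\operatorname{width}K'/k$. So
$\operatorname{width}K\geq\kappa\operatorname{width}K'$ with
$\kappa:=\theta/k$.

Let $\alpha,\omega:\R\to\R$ be the restrictions of $a,w$ to a line. By
\eqref{eq:support} we have shown that
\begin{equation}\label{eq:width}
|\partial_\delta\alpha(y)|\geq\kappa|\partial_\delta\omega(y)|
\qquad(y\in\R,\ \delta>0).
\end{equation}
Write $I_h(y):=[y-h,y+h]$ and $N:=4/\kappa$, and suppose that
$\delta:=h\,\omega''(I_h(y))$ is positive. Then $\partial_\delta\omega(y)$
contains $\partial\omega(I_h(y))$, an interval of length $\omega''(I_h(y))$.
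Taking $\tau=Nh$ in \eqref{eq:support} gives
\[
|\partial_\delta\alpha(y)|
\leq\frac{\alpha(y+Nh)+\alpha(y-Nh)-2\alpha(y)+2\delta}{Nh}
\leq\alpha''(I_{Nh}(y))+\frac\kappa2\,\omega''(I_h(y)).
\]
So \eqref{eq:width} yields
$\alpha''(I_{Nh}(y))\geq\frac\kappa2\omega''(I_h(y))$, and this is trivially
true when $\delta=0$. Divide by $2h$ and let $h\downarrow0$. In the sense of
distributions we obtain $N\alpha''\geq\frac\kappa2\omega''$. The line was
arbitrary, so $a-\frac{\kappa^2}{8}w$ is convex, and hence so is
$a-\frac{\kappa^2}{8}b$.
\end{proof}

\begin{proposition}\label{prop:rigid}
If $a,b$ are uniformly coupled, then $a,b\in\cW(a+b)$.
\end{proposition}

\begin{proof}
We use induction on $k$.

\emph{Step 1: passing to the boundary of $\cK$.} If the closed convex cone $\cK$
contains a line, then $sa+tb$ is affine for some $(s,t)\neq0$. Here $s\neq t$,
because $\gamma_{a+b}\neq0$. So $a$ and $b$ are multiples of $a+b$ up to affine
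functions, and we are done.

Otherwise $\cK$ is generated by two independent vectors. By Lemma
\ref{lem:continue} the two corresponding functions are uniformly coupled, and by
the last part of Lemma \ref{lem:W} it is enough to treat that pair. So assume
$\cK=[0,\infty)^2$. Then $a$ is not affine, and $\gamma_a=0$ by Lemma
\ref{lem:extend}. Thus $l:=\dim\dom a^*$ satisfies $1\leq l<k$. In particular
this case does not arise when $k=1$. After subtracting a linear function from
$a$ and rotating, we have
\[
a(u',u'')=a_0(u')\quad\text{on }\R^l\times\R^{k-l},\qquad\gamma_{a_0}\neq0 .
\]

\emph{Step 2: slicing.} Let $J$ be the interior of the projection of $\dom b^*$
to $\R^{k-l}$. It is not empty, since $\dom a^*+\dom b^*=\dom(a+b)^*$ has
interior points. For $c\in J$ consider the Lagrangian
\[
b_c(u'):=\inf_{u''}\{b(u',u'')-\ip{c}{u''}\}.
\]
It is finite, convex in $u'$, and concave, hence continuous, in $c$. For $s,t>0$
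we have $(sa+tb)^*(y',tc)=(sa_0+tb_c)^*(y')$. Let $\Pi'$ be the image of $\Pi$
under $(u,p,q)\mapsto(u',p',q',q'')$. Push \eqref{eq:coupled} forward by
$(u,y)\mapsto(u',y',y''/t)$. By Fubini's theorem,
\begin{equation}\label{eq:slice}
t^{k-l}\int_J\gamma_{sa_0+tb_c}\otimes\delta_c\;dc
=P(s,t)\,(\pi_{s,t}\times\mathrm{id})_\#\Pi',
\end{equation}
where $\delta_c$ is the Dirac mass. In particular the $(u',q'')$-marginal of
$\Pi'$ is $\MA(a_0+b_c)(du')\,dc/P(1,1)$, which is locally finite on
$\R^l\times J$. Disintegrating over it, we can write
$\Pi'=\int_J\Pi_c\otimes\delta_c\,dc$.

If $(q',c)\in\partial b(u)$, then $q'\in\partial b_c(u')$. So for almost every
$c$ the measure $\Pi_c$ is carried by
$\{p'\in\partial a_0(u'),\ q'\in\partial b_c(u')\}$, and \eqref{eq:slice} gives
\[
\gamma_{sa_0+tb_c}=t^{l-k}P(s,t)\,(\pi_{s,t})_\#\Pi_c
\]
for all rational $s,t>0$. By Lemma \ref{lem:cont}(1) this extends to all
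$s,t>0$. Thus $a_0,b_c$ are uniformly coupled. By induction and Lemma
\ref{lem:W}, $b_c\in\cW(a_0+b_c)=\cW(a_0)$.

From now on $M$ and $\beta$ refer to $\cW(a_0)$. By \eqref{eq:detM}, the monic
polynomial $\det(sI+M(b_c))$ is proportional to $P(s,1)$. So the eigenvalues of
$M(b_c)$ do not depend on $c$. Since $\cW(a_0)$ is finite dimensional, these
conclusions extend by continuity to every $c\in J$, and $M(b_c)$ and
$\beta(b_c)$ are continuous in $c$.

\emph{Step 3: comparing the slices.} For $c,c'\in J$ the function
\[
\phi:=b_{(c+c')/2}-\tfrac12(b_c+b_{c'})\in\cW(a_0)
\]
is nonnegative, and $M(\phi)$ is similar to a symmetric matrix of trace zero. If
$M(\phi)\neq0$, then $M(\phi)^Te=\lambda e$ for some $e\neq0$ and $\lambda<0$.
Thus $\partial_e\phi=\lambda\,\partial_ea_0+\ip{\beta(\phi)}{e}$, so $\phi$ is
concave on every line parallel to $e$. Being nonnegative, it is constant on each
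such line. Then $\partial_ea_0$ is constant, contrary to $\gamma_{a_0}\neq0$.
Hence $M(\phi)=0$. Now $\phi$ is affine and nonnegative, so $\beta(\phi)=0$ too.

It follows that $M(b_c)$ and $\beta(b_c)$ are affine in $c$. The symmetric
matrices $\widehat M(b_c)$ form an affine family of constant Frobenius norm, so
they are constant. Therefore
\[
b_c(u')=\phi_0(u')+\ip{Nc}{u'}+\eta(c)
\]
for a matrix $N$, a function $\eta$, and some $\phi_0\in\cW(a_0)$ with
$M(\phi_0)=M(b_c)$.

The supremum in $b=b^{**}$ may be taken over $\ri\dom b^*$, which projects onto
$J$. Hence
\[
b(u)=\sup_{c\in J}\{b_c(u')+\ip{c}{u''}\}=\phi_0(u')+\zeta(u''+N^Tu')
\]
with $\zeta$ finite and convex. For $w:=a+b$ this gives, almost everywhere,
\[
\nabla_{u'}w-N\nabla_{u''}w=(I+M(\phi_0))\nabla a_0+\beta(\phi_0).
\]
The eigenvalues of $M(\phi_0)$ are nonnegative, so we can solve for
$\nabla a_0$. Thus $a\in\cW(w)$, and $b=w-a\in\cW(w)$.
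\end{proof}

\section{Lagrangians over a Simplex of Tilts}\label{sec:L}

We return to $f$. As in \cite{ELL}, we form Lagrangians with respect to a
splitting $\R^n=\cU'\oplus\cV'$ that need not be the $\cV\cU$ decomposition.
This allows one splitting to serve for many minimisers.

\begin{definition}
Let $\cV'$ be a coordinate subspace of dimension $d$, $0<d<n$, let
$\cU':=(\cV')^\perp$, let $\Delta\subseteq\cV'$ be a $d$-simplex, and let $R>0$.
Call $x\in m(\Omega_1)$ \emph{admissible} if $\dim F(x)=d$ and there is an
affine map $\ell_x:\Delta\to\cU'$ with $\|\ell_x(s)\|<R$ and
\[
z_x(s):=\ell_x(s)+s\in\ri F(x)\qquad(s\in\Delta).
\]
A \emph{chart} consists of such data and a compact set $X$ of admissible points.
\end{definition}

For admissible $x$ the projection to $\cV'$ is injective on the affine hull of
$F(x)$, so $\ell_x$ is unique.

\begin{lemma}\label{lem:atlas}
Let $\nu$ be the law of $m(Z)$. There is a countable family of charts with the
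following property. For $\nu$-almost every $x$ with $0<\dim F(x)<n$, each
compact segment in $\ri F(x)$ lies in $z_x(\inte\Delta)$ for some chart of the
family with $x\in X$.
\end{lemma}

\begin{proof}
Given $x\in m(\Omega_1)$ and the segment, choose $\cV'$ onto which $\cV(x)$
projects bijectively, a thin rational simplex around the projected segment, and
an integer $R$. There are countably many such data. For each of them the set of
admissible points is analytic, because $m$ is Borel and the graph of
$\partial(\co f)$ is closed. So it is a countable union of compact sets up to a
$\nu$-null set.
\end{proof}

Fix a chart with $X\neq\emptyset$. For $s\in\Delta$ define the finite convex
function
\[
L_s(u):=\max_{p\in\cU'\cap B_R}\{\ip{u}{p}-f^*(p+s)\},\qquad u\in\cU'.
\]
Without the bound on $p$ this would be the closure of the $\cU'$-Lagrangian
$\inf_{v\in\cV'}\{\co f(u+v)-\ip{s}{v}\}$. So we localise the tilt, whereas
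\cite{ELL} localises the point. Let $s_1,\dots,s_{d+1}$ be the vertices of
$\Delta$ and let $t(s)$ be the barycentric coordinates of $s$. Put
$w_i:=L_{s_i}$, and define $w_t$, $w$ and $P_u$ as in \eqref{eq:P}. Let $E$ be
the projection of $X$ to $\cU'$.

\begin{proposition}\label{prop:chart}
The projection $X\to E$ is a homeomorphism, with inverse $u\mapsto x(u)$ say. On
$E$ the function $w$ is differentiable and $L_s=w_{t(s)}$ for all $s\in\Delta$.
If $\Sigma:=\{z_x(s)\mid x\in X,\ s\in\Delta\}$, then for every Borel
$\psi\geq0$
\begin{equation}\label{eq:chart}
\int_\Sigma\psi\,dz
=\int_E\int_\Delta\psi(z_{x(u)}(s))\,P_u(t(s))\,ds\;\MA(w)(du).
\end{equation}
\end{proposition}

\begin{proof}
Let $x\in X$ have projection $u$. Fenchel's inequality gives
\[
\ip{u}{p}-f^*(p+s)\leq f(x)-\ip{s}{x},
\]
with equality exactly when $p+s\in F(x)$, that is, when $p=\ell_x(s)$. So the
maximiser defining $L_s(u)$ is unique, and
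\[
L_s(u)=f(x)-\ip{s}{x},\qquad\nabla L_s(u)=\ell_x(s).
\]
Both expressions are affine in $s$. Hence $w_{t(s)}(u)=L_s(u)$ and
$\nabla w_{t(s)}(u)=\ell_x(s)$. By Lemma \ref{lem:ri}, $x=m(\nabla L_s(u)+s)$.
So the projection is injective on the compact set $X$, and $\nabla w_{t(s)}$ is
a continuous injection on $E$. For Borel $A\subseteq E$ we have
\[
|\{\ell_{x(u)}(s)\mid u\in A\}|=\MA(w_{t(s)})(A)=\int_AP_u(t(s))\,\MA(w)(du).
\]
This describes Lebesgue measure on the slice of $\Sigma$ over $s$. Integration
in $s$ gives \eqref{eq:chart}.
\end{proof}

\section{The Main Result}\label{sec:main}

We shall magnify $w$ near a set on which $P_u$ is almost constant and apply
Proposition \ref{prop:rigid} to the limit. The limit has to be finite on the
whole space, and its Monge--Amp\`ere measure must not vanish. Dilations need not
achieve this, but suitable affine maps do.

\begin{proposition}\label{prop:blow}
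There are positive constants $\tau_1$ and $C_1,C_2,\dots$, depending only on
$k$, with the following property. Let $w:\R^k\to\R$ be convex, let $E$ be a
compact set of points of differentiability with $\MA(w)(E)>0$, and let $j\geq1$
be an integer. Then there are $u\in E$, $\delta>0$ and an invertible matrix $A$
such that
\begin{equation}\label{eq:rescale}
\tilde w(y):=\frac{w(u+Ay)-w(u)-\ip{\nabla w(u)}{Ay}}{\delta},\qquad
\tilde E:=A^{-1}(E-u)
\end{equation}
satisfy
\begin{enumerate}
\item $\tilde w(y)\geq\tau_1\|y\|-1$ for all $y$;
\item $\tilde w\leq C_R$ on $B_{2R}$ for $R=1,\dots,j$;
\item $\MA(\tilde w)(B_j\setminus\tilde E)\leq1/j$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix A.

\begin{proof}[Proof of Theorem \ref{thm:2}]
Restrict $\MA(w)$ to the points of differentiability of $w$. Every $w_i$ is
differentiable at these points. Almost every $P_u$ belongs to the essential
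range of $u\mapsto P_u$ for the restricted measure. So it suffices to represent
each polynomial $P$ in this range as a determinant. Note that the coefficients
of $P$ are nonnegative with sum $1$.

For each $j$ choose a compact set $E_j$ of points of differentiability, with
$\MA(w)(E_j)>0$, on which the coefficients of $P_u$ are within $1/j$ of those of
$P$. Apply Proposition \ref{prop:blow} to obtain $w^j$ and $\tilde E_j$. Define
$w^j_i$ from $w_i$ by \eqref{eq:rescale}, with the same $u$, $\delta$ and $A$.
This operation transports all the measures $\MA(w_t)$ by one map and multiplies
them by one constant. So the coefficients of the new polynomials $P^j_y$ are
within $1/j$ of those of $P$ on $\tilde E_j$.

We have $0\leq w_i^j\leq w^j$. Along a subsequence, therefore, each $w_i^j$
converges locally uniformly to a finite convex function $\bar w_i$. The sum
$\bar w$ satisfies $\bar w\geq\tau_1\|\cdot\|-1$, so $\gamma_{\bar w}\neq0$. Let
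$\Pi_j$ be the image of $\MA(w^j)|_{\tilde E_j}$ under
\[
y\mapsto(y,\nabla w_1^j(y),\dots,\nabla w_r^j(y)).
\]
Over each ball the masses and supports of these measures are uniformly bounded.
So a further subsequence converges vaguely to a measure $\Pi$, which is carried
by $\{(y,p_1,\dots,p_r)\mid p_i\in\partial\bar w_i(y)\}$.

Let $t\in(0,\infty)^r$ and let $\psi$ be a test function. Over $\tilde E_j$ the
subdifferential of $w^j_t$ is single valued, so \eqref{eq:P} gives
\[
\int_{\tilde E_j\times\R^k}\psi\,d\gamma_{w^j_t}
=\int\psi\Bigl(y,\sum_it_ip_i\Bigr)P^j_y(t)\,d\Pi_j .
\]
The integral over the complement tends to zero, because
$\MA(w_t^j)(B_j\setminus\tilde E_j)\leq(\max_it_i)^k/j$. By Lemma
\ref{lem:cont}(1),
\begin{equation}\label{eq:limit}
\int\psi\,d\gamma_{\bar w_t}=P(t)\int\psi\Bigl(y,\sum_it_ip_i\Bigr)d\Pi .
\end{equation}
Thus $\bar w_i$ and $\bar w-\bar w_i$ are uniformly coupled for every $i$, and
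Proposition \ref{prop:rigid} gives $\bar w_i\in\cW(\bar w)$. By Lemma
\ref{lem:W} the matrices $H_i:=\widehat M(\bar w_i)$ are symmetric and positive
semidefinite, their sum is $I$, and
\[
\MA(\bar w_t)=\det\Bigl(\sum_it_iH_i\Bigr)\MA(\bar w).
\]
On the other hand, \eqref{eq:limit} gives $\MA(\bar w_t)=P(t)\MA(\bar w)$. Since
$\MA(\bar w)\neq0$, the two polynomials coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Multiplying $\varphi$ by a function multiplies the conditional laws by the same
function, up to normalisation. So we may assume $\varphi>0$ on $\Omega$. Let
$\nu$ be the law of $m(Z)$ and let $\sigma_x$ be the conditional laws. By Lemma
\ref{lem:ri}, $\sigma_x$ is carried by $\ri F(x)$ for $\nu$-almost every $x$. If
$\dim F(x)=0$ there is nothing to prove. If $\dim F(x)=n$, then $x$ is an atom
of $\nu$ and $\sigma_x$ is proportional to $\varphi\,dz$ on $F(x)$.

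Consider a chart from Lemma \ref{lem:atlas}. Let $\mu$ be $\MA(w)|_E$
transported to $X$, and for $x=x(u)$ let $\lambda_x$ be the image under $z_x$ of
the measure $\varphi(z_x(s))P_u(t(s))\,ds$ on $\Delta$. Formula \eqref{eq:chart}
says that
\[
\sigma_x|_{z_x(\Delta)}(dz)\,\nu(dx)=\lambda_x(dz)\,\mu(dx)\qquad(x\in X).
\]
Since $P_u(t(s))>0$ on $\inte\Delta$, we have $\lambda_x\neq0$, and so
$\mu\ll\nu$. Hence
$\sigma_x|_{z_x(\Delta)}=\frac{d\mu}{d\nu}(x)\lambda_x$ for $\nu$-almost every
$x\in X$. On the set where $d\mu/d\nu>0$, Theorem \ref{thm:2} applies
$\nu$-almost everywhere. It expresses $P_u(t(s))$ as the determinant of
$\sum_it_i(s)H_i\in\cS(k)$, which is affine in $s$ and positive definite on
$\inte\Delta$.

There are only countably many charts. So for $\nu$-almost every $x$ with
$0<\dim F(x)<n$, the measure $\sigma_x/\varphi$ has a polynomial density near
each point of $\ri F(x)$. This local density is either zero or the determinant
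of a positive definite affine family in $\cS(k)$, since positive constants can
be absorbed into the matrices. As $\ri F(x)$ is connected, the local densities
are restrictions of a single polynomial $\rho_x$. It is not the zero polynomial,
so it is positive throughout $\ri F(x)$. An identity $\rho_x=\det H_x$ valid
near one point is valid everywhere. Finally $H_x$ is positive definite at that
point and nonsingular on $\ri F(x)$, so it is positive definite on $\ri F(x)$.

For the converse write $\frac12\ip{H(t)u}{u}=q_0(u)+\ip{t}{q(u)}$ and put
\[
f(u,v):=\sup_{t\in T}\bigl\{\tfrac12\ip{H(t)u}{u}+\ip{t}{v}\bigr\}
=q_0(u)+\sup_{t\in T}\ip{t}{v+q(u)} .
\]
This function is closed and convex, $\Omega=\R^k\times\inte T$, and on $\Omega$
we have $f^*(p,t)=\frac12\ip{H(t)^{-1}p}{p}$. So $m(p,t)=(u,-q(u))$ with
$u=H(t)^{-1}p$, and $F(u,-q(u))=\{(H(t)u,t)\mid t\in T\}$. The change of
variables $(u,t)\mapsto(H(t)u,t)$ has Jacobian $\det H(t)$.
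\end{proof}

\begin{corollary}\label{cor:roots}
For almost every $x$ in Theorem \ref{thm:1}, all $z\in\ri F(x)$ and all
$v\in\cV(x)$, the weight $\rho_x=\det H_x$ factors as
\[
\rho_x(z+sv)=\rho_x(z)\prod_{i=1}^k(1+\lambda_is)
\qquad\text{with }\lambda_1,\dots,\lambda_k\in\R .
\]
\end{corollary}

\begin{proof}
Extend $H_x$ to the affine hull of $F(x)$. The $\lambda_i$ are the eigenvalues
of the symmetric matrix $H_x(z)^{-1/2}H_x(z+v)H_x(z)^{-1/2}-I$.
\end{proof}

In particular a log-concave tilt remains log-concave when it is conditioned on
the minimiser. Theorem \ref{thm:1} also describes $P_u$ at the points left out
of Theorem \ref{thm:2}. The formula runs from mixed discriminants when $e=0$ to
mixed volumes when $e=k$.

\begin{corollary}
Let $w_1,\dots,w_r:\R^k\to\R$ be convex. For $\MA(w)$-almost every $u$, with
$e:=\dim\partial w(u)$, there are $c>0$ and an affine map
$H:\R^k\times\R^r\to\cS(k-e)$ such that
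\[
P_u(t)=c\int_{\partial w_t(u)}\det H(p,t)\,\cH^e(dp)\qquad(t\in(0,\infty)^r),
\]
and $H(p,t)$ is positive semidefinite for $p\in\partial w_t(u)$.
\end{corollary}

\begin{proof}
Assume $\MA(w)\neq0$. Let $f$ be the indicator function of the set
$\{(u,v)\in\R^k\times\R^r\mid v_i+w_i(u)\leq0\text{ for all }i\}$. For $t>0$ we
have $f^*(p,t)=w_t^*(p)$, and the minimisers have the form
$x=(u,-w_1(u),\dots,-w_r(u))$. The set
$F(x)=\{(p,t)\mid t\geq0,\ p\in\partial w_t(u)\}$ has dimension $r+e$.

The image of Lebesgue measure on $\Omega$ under $(p,t)\mapsto(u,t)$ is
$P_u(t)\,dt\,\MA(w)(du)$. By Theorem \ref{thm:1} with $\varphi>0$ and Fubini's
theorem on $F(x)$, its density in $t$ for given $u$ is also proportional to the
stated integral. Both functions of $t$ are continuous.
\end{proof}

We next identify $H_x$ on a fast track. This case involves only the absolutely
continuous part of $\MA(w)$ and needs no blow-up.

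\begin{proposition}\label{prop:fast}
For almost every $z\in\Omega$ such that there is a fast track at $(x,z)$, where
$x=m(z)$, the $\cU$-Hessian at $x$ exists for every $z'\in\ri F(x)$ and can be
taken as $H_x(z')$.
\end{proposition}

\begin{proof}
We may assume that $z\in\ri F(x)$ and that $\nabla^2f^*(z)$ exists. Its kernel
is $\cV(x)$ by Lemma \ref{lem:U2}. The case $\dim F(x)=n$ is trivial, and the
case $\dim F(x)=0$ follows by conjugacy. Otherwise Lemma \ref{lem:atlas}
provides a chart with $z=z_x(s)$, $z'=z_x(s')$ and $s,s'\in\inte\Delta$. Write
$x=x(u)$.

In each chart, outside a Lebesgue null set $N$, every point of $E$ is a density
point of $E$ at which all $\nabla^2w_i$ exist and
$\det\nabla^2w_t=P_u(t)\det\nabla^2w$. For fixed $s$, the set of points where
$f^*(\cdot+s)|_{\cU'}$ has a gradient in $N$ has Monge--Amp\`ere measure zero,
so the Hessian is singular almost everywhere on that set. But at $\ell_x(s)$ the
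gradient is $u$ and the Hessian is positive definite, because
$\cU'\cap\cV(x)=\{0\}$. By Fubini's theorem we may therefore assume $u\notin N$.

The convex functions $L_{s'}$ and $w_{t(s')}$ agree on $E$, and $u$ is a density
point. So the second order difference quotients of $L_{s'}$ at $u$ converge
locally in measure to $\frac12\ip{Q(s')\cdot}{\cdot}$, where
$Q(s'):=\nabla^2w_{t(s')}(u)$. Being convex, they converge locally uniformly.
This holds for all $s'\in\Delta$. By conjugacy $Q(s)$ is positive definite, and
hence so is $Q$ on all of $\inte\Delta$. By conjugacy again,
\[
\tau^{-2}D_f(x,z_x(s')+\tau y)\to\tfrac12\ip{Q(s')^{-1}y}{y}
\qquad(\tau\downarrow0,\ s'\in\inte\Delta,\ y\in\cU').
\]
The left side is convex in $(s',y)$, so the convergence is locally uniform.

Let $\Theta:\cU(x)\to\cU'$ be the projection along $\cV(x)$. It follows that
$D_f(x,z'+\cdot)$, restricted to $\cU(x)$, has the Hessian
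$\Theta^TQ(s')^{-1}\Theta$ at $0$. Up to a translation and a constant, this
function is the conjugate of \eqref{eq:ULag}. So the $\cU$-Hessian is
$\Theta^{-1}Q(s')\Theta^{-T}$. It is affine in $s'$, and its determinant is
proportional to $P_u(t(s'))$. All the simplices used contain $z$ in their
relative interiors, so they give the same affine map.
\end{proof}

The following example shows that the order of $H_x$ cannot be reduced to
$\dim\cU^2$, even under tilt stability.

\begin{example}\label{ex:cantor}
Let $K\subset\R$ be compact and nowhere dense with $|K|>0$, and let
$\psi\in C^{1,1}(\R)$ satisfy $\psi''=1_{\R\setminus K}$ almost everywhere. Then
$\psi$ is strictly convex and $\psi^*$ is finite. On $\R^k\times\R$ put
\[
f(u,v):=\max_{1\leq t\leq2}t\Bigl(v+\sum_{i=1}^k\psi^*(u_i)\Bigr).
\]
On $\Omega=\R^k\times(1,2)$ we have $f^*(p,t)=t\sum_i\psi(p_i/t)$. This is
locally $C^{1,1}$, so every tilt in $\Omega$ gives a tilt stable minimum. The
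sets $F(x)$ are the segments $\{(tc,t)\mid1\leq t\leq2\}$ with $c\in\R^k$, and
the weight is $t^k$. If every $c_i$ is a density point of $K$, then
$\nabla^2f^*=0$ on the open segment. For this set of tilts, which has positive
measure, $\cU^2=\{0\}$ by Lemma \ref{lem:U2}, and there is no $\cU$-Hessian.
Nevertheless the weight has degree $k=\dim\cU$.
\end{example}

\begin{example}\label{ex:frustum}
Let $K_s:=\{p\in[0,\infty)^3\mid1\leq p_1+p_2+p_3\leq s\}$. Then
$(1-t)K_2+tK_3=K_{2+t}$ for $0\leq t\leq1$, and $|K_s|=(s^3-1)/6$. This
polynomial has two nonreal roots. If $w_1,w_2$ are the support functions of
$K_2,K_3$, then $\MA(w)$ is an atom at $0$ and $P_0$ is not of the form in
Theorem \ref{thm:2}. So differentiability cannot be dropped there.

By Corollary \ref{cor:roots}, in no dimension does the weight $s^3-1$ on the
segment $[2,3]$ occur with positive probability, although it satisfies every
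inequality valid for mixed volumes. Real roots are not sufficient either. The
weight $1-\|z\|^2$ on the unit ball of $\R^3$ has the factorisation of Corollary
\ref{cor:roots} with $k=2$. It cannot occur with $\dim\cU=2$, since that would
require three linearly independent traceless matrices in $\cS(2)$.
\end{example}

\begin{remark}
Off a fast track we do not claim that $H_x$ is a derivative of $f$, or that it
is unique. Only its determinant is intrinsic, up to a positive factor. In
Example \ref{ex:cantor} the weight is a product of affine functions. We do not
know whether this must be so for almost every tilt at which $\nabla^2f^*$
vanishes.
\end{remark}

\section{Appendix A}

We prove Proposition \ref{prop:blow}. The covering argument adapts the cap
coverings of Ewald, Larman and Rogers \cite{ELR} and the engulfing of sections
used by Caffarelli and Guti\'errez \cite{CG}. No doubling condition on $\MA(w)$
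is assumed.

Write $D:=D_w$, $S_\delta(u):=\partial_\delta w(u)$ and $Y:=\nabla w(E)$. The
set $Y$ is compact and $|Y|=\MA(w)(E)>0$, so every $S_\delta(u)$ has interior
points. For almost every $p\in Y$ the point $u_p:=\nabla w^*(p)$ exists and lies
in $E$. For a convex body $S$ with centroid $c$, and $0<\theta<1$, put
$S^\theta:=c+\theta(S-c)$.

\begin{lemma}\label{lem:engulf}
If $S_\delta(u)$ meets $S_\delta(u')^\theta$, then
$S_\delta(u')\subseteq S_{\lambda_\theta\delta}(u)$, where
$\lambda_\theta:=2(k+1)/(1-\theta)$.
\end{lemma}

\begin{proof}
Let $S:=S_\delta(u')$. The function $\ell:=D(u,\cdot)-D(u',\cdot)+\delta$ is
affine on $S$, and $\ell\geq D(u,\cdot)\geq0$ there. Minkowski's inclusion
$c-(S-c)/k\subseteq S$ gives $\ell(c)\geq\max_S\ell/(k+1)$. On $S^\theta$ we
have $\ell\geq(1-\theta)\ell(c)$, and at the common point $\ell\leq2\delta$. So
$\max_S\ell\leq\lambda_\theta\delta$.
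\end{proof}

\begin{lemma}\label{lem:typical}
For each $\eta\in(0,1)$ there is $\tau=\tau(\eta,k)\in(0,1)$ such that, for all
sufficiently small $\delta$, every $p\in Y$ outside a set of measure at most
$\eta|Y|$ satisfies
\begin{gather}
|S_\delta(u_p)\setminus Y|\leq\eta|S_\delta(u_p)|,\label{eq:a}\\
p+\tau\bigl(S_\delta(u_p)-S_\delta(u_p)\bigr)\subseteq
S_{\eta\tau\delta}(u_p).\label{eq:b}
\end{gather}
\end{lemma}

\begin{proof}
Put $\lambda:=\lambda_{1/2}$. The compact sets
$O_\delta:=\bigcup_{u\in E}S_{\lambda\delta}(u)$ decrease to $\partial w(E)=Y$
as $\delta\downarrow0$. So $|O_\delta\setminus Y|\to0$, and we may assume
$|O_\delta|\leq2|Y|$. Choose a maximal family of points $u_i\in E$ whose cores
$K_i:=S_\delta(u_i)^{1/2}$ are disjoint. It is countable. Put
$T_i:=S_{\lambda\delta}(u_i)\subseteq O_\delta$. By \eqref{eq:doubling},
\[
|T_i|\leq(2\lambda)^k|K_i|,\qquad\sum_i|T_i|\leq C|Y|,
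\qquad C:=2(2\lambda)^k .
\]
For each $u\in E$ the core $S_\delta(u)^{1/2}$ meets some $K_i$. Lemma
\ref{lem:engulf}, used in both directions, and \eqref{eq:doubling} give
\begin{equation}\label{eq:cover}
S_\delta(u)\subseteq T_i,\qquad|T_i|\leq\lambda^{2k}|S_\delta(u)|.
\end{equation}

\emph{Proof of \eqref{eq:a}.} Suppose that $T_l^\theta$ meets $T_i^\theta$. By
Lemma \ref{lem:engulf} at height $\lambda\delta$, the core $K_l$ lies in
$S_{\lambda_\theta\lambda\delta}(u_i)$, whose volume is at most
$\lambda_\theta^k|T_i|$. Likewise
$|T_i|\leq\lambda_\theta^k|T_l|\leq(2\lambda\lambda_\theta)^k|K_l|$. The cores
are disjoint, so each point lies in at most
$N_\theta:=(2\lambda\lambda_\theta^2)^k$ of the sets $T_l^\theta$. Therefore
\[
\sum_i|T_i\setminus Y|\leq(1-\theta^k)C|Y|+N_\theta|O_\delta\setminus Y|.
\]
As $\theta<1$ is arbitrary, the left side tends to $0$ with $\delta$. By
\eqref{eq:cover}, a point $p$ that violates \eqref{eq:a} lies in some $T_i$ with
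$|T_i|\leq\lambda^{2k}\eta^{-1}|T_i\setminus Y|$. For small $\delta$ the union
of these $T_i$ has measure at most $\eta|Y|/2$.

\emph{Proof of \eqref{eq:b}.} Let $\eta':=\eta/(2C)$, fix $i$, and put
$\phi:=D(u_i,\cdot)/(\lambda\delta)$. This function is convex, with values in
$[0,1]$ on $T_i$. By \eqref{eq:cover} it is enough to show that, for $p\in T_i$
outside a set of measure $\eta'|T_i|$,
\begin{equation}\label{eq:gap}
\phi(p+h)-\phi(p)-\ip{\nabla\phi(p)}{h}\leq\eta\tau/\lambda
\qquad\text{for all }h\in\tau(T_i-T_i).
\end{equation}
Indeed, the left side equals $D(\nabla w^*(p),p+h)/(\lambda\delta)$.

This assertion is affine invariant, so by John's theorem we may assume
$B_1\subseteq T_i\subseteq B_k$. Put $\rho:=\eta'/(4k)$ and $T':=(1-2\rho)T_i$.
Then $|T_i\setminus T'|\leq\eta'|T_i|/2$ and $T'+B_{2\rho}\subseteq T_i$. So
$\phi$ has Lipschitz constant at most $1/\rho$ on $T'+B_\rho$. Take $\tau$ so
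small that $\sigma:=2k^{3/2}\tau\leq\rho$, and define
\[
\Phi(p):=\sum_{l=1}^k\bigl[\phi(p+\sigma e_l)+\phi(p-\sigma e_l)-2\phi(p)\bigr].
\]
The integral of the $l$th term along a chord of $T'$ parallel to $e_l$
telescopes and is at most $2\sigma^2/\rho$. Hence
$\int_{T'}\Phi\leq C'\tau^2|T_i|/\rho$, where $C'$ depends only on $k$.

The left side of \eqref{eq:gap} is nonnegative and convex in $h$, and at
$h=\pm\sigma e_l$ it is at most $\Phi(p)$. So it is at most $\Phi(p)$ on
$B_{\sigma/\sqrt k}=B_{2k\tau}\supseteq\tau(T_i-T_i)$. By Markov's inequality,
\eqref{eq:gap} fails on a subset of $T'$ of measure at most
$C'\lambda\tau|T_i|/(\rho\eta)$. This is at most $\eta'|T_i|/2$ for a $\tau$
depending only on $\eta$ and $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:blow}]
For integers $R\geq1$ put
\[
\eta_R:=2^{-R-1}/k,\qquad\tau_R:=\tau(\eta_R,k),\qquad
C_R:=1/(\eta_R\tau_R).
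\]
Choose $\eta\leq1/4$ with $\eta\,C_j^k|B_k|\leq1/j$. Since
$\eta+\sum_R\eta_R<1$, Lemma \ref{lem:typical} gives $\delta>0$ and a single
$p\in Y$ that satisfies \eqref{eq:b} with the parameters $(\eta_R,C_R\delta)$
for $R=1,\dots,j$, and \eqref{eq:a} with the parameters $(\eta,C_j\delta)$.

Take $u:=u_p$, so that $\nabla w(u)=p$. For any invertible $A$, the map
$\Lambda(q):=A^T(q-p)/\delta$ takes $S_{c\delta}(u)$ onto
$\tilde S_c:=\{\tilde w^*\leq c\}$. By John's theorem we can choose $A$ so that
$B_1\subseteq\tilde S_1-\tilde S_1\subseteq B_k$. Now \eqref{eq:b} reads
$\tau_R(\tilde S_{C_R}-\tilde S_{C_R})\subseteq\tilde S_1$. As
$0\in\tilde S_1\subseteq\tilde S_{C_R}$, we obtain
\[
B_{\tau_1}\subseteq\tilde S_1\subseteq B_k,\qquad
\tilde S_{C_R}\subseteq B_{k/\tau_R}\quad(R\leq j).
\]
The first inclusion gives (1).

The function $\tilde w^*$ is convex and nonnegative, and it vanishes at $0$. So
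the last inclusion gives $\tilde w^*(q)\geq C_R\tau_R\|q\|/k=2^{R+1}\|q\|$ for
$\|q\|>k/\tau_R$. For $\|y\|\leq2^{R+1}$ it follows that
\[
\tilde w(y)=\sup_q\{\ip{y}{q}-\tilde w^*(q)\}\leq2^{R+1}k/\tau_R=C_R,
\]
which gives (2).

Finally, if $y\in B_j$ and $q\in\partial\tilde w(y)$, then
$\tilde w^*(q)=\ip{q}{y}-\tilde w(y)\leq\tilde w(2y)\leq C_j$. Since
$\nabla\tilde w^*(q)\in\tilde E$ for almost every $q\in\Lambda Y$, we conclude
from \eqref{eq:a} and \eqref{eq:doubling} that
\[
\MA(\tilde w)(B_j\setminus\tilde E)\leq|\tilde S_{C_j}\setminus\Lambda Y|
\leq\eta|\tilde S_{C_j}|\leq\eta\,C_j^k|B_k|\leq1/j .\qedhere
\]
\end{proof}

\end{document}
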